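# Short Proofs of Linear-Time Approximation Schemes for Clustering in any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar, Sabharwal and Sen showed that a class of clustering problems, which includes $k$-means, $k$-median and discrete $k$-means, can be approximated within $1+\varepsilon$ in time $2^{(k/\varepsilon)^{O(1)}}nd$ for $n$ points in $\mathbb R^d$. We give short, self-contained proofs of their general theorem and of these three cases. For the three problems, it suffices to continue $k$-means++ seeding for $(k/\varepsilon)^{O(1)}$ steps and to try moving averages of the seeds. The analysis uses one Euclidean identity, the triangle inequality and Markov's inequality. It gives time $2^{\tilde O(k/\varepsilon)}nd$ for both $k$-means and $k$-median. The general theorem follows by induction from an elementary fact about sorted lists.

## 1 Introduction

In geometric clustering, we are given a set $P$ of $n$ points in $\mathbb R^d$ and wish to summarize it by $k$ centers. Each point pays for its distance to the nearest center. The payment is the distance itself in the *$k$-median problem* and its square in the *$k$-means problem*. In the *discrete* versions, only input points may serve as centers. The dimension is often large while $k$ is small, so it is natural to ask for running time linear in $nd$ when $k$ and the accuracy are fixed.

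Kumar, Sabharwal and Sen [18] were the first to achieve this. Their main theorem [18, Theorem 4.7] applies to any clustering problem that has a *Random Sampling Procedure* and satisfies two properties called *Closeness* and *Tightness*. They verify these hypotheses for $k$-means, $k$-median and discrete $k$-means, and much of the work lies in that verification. We therefore reprove both the theorem and its three applications.

### 1.1 Related work

Ackermann, Blömer and Sohler [2] gave the simplest analysis of the general algorithm that we know. They showed that Tightness is unnecessary when the centers are unrestricted. Their proof follows the repeated halving of the point set and charges the points wrongly discarded in one round to points of the next round. Buchin, Driemel and Rohde [8] extended it to other candidate-generating subroutines. Each application still needs its own sampling lemma. For $k$-means this is the lemma of Inaba et al. [13]. For $k$-median, [18] combines a theorem of Bădoiu et al. [6] on the span of a sample with a scale estimate and a family of grids.

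Jaiswal, Kumar and Sen [14] replaced halving by $D^2$-sampling, the seeding rule of $k$-means++ [4, 19]. This line of work was continued in [15, 7, 12]. These proofs extract a uniform sample of each cluster, or of a proxy for it, from the non-uniform sample, and then apply a sampling lemma. Other approaches use coresets [11] or the scatter dimension [1]. Figure 1 compares the closest proofs.

| Reference | Scope | Main ingredients |
|---|---|---|
| [18] | general | irreducibility, Tightness, halving, a sampling lemma |
| [2] | general | halving, charging between rounds, a sampling lemma |
| [14] | $k$-means and related costs | irreducibility, search tree, coupling, a sampling lemma |
| [15, 7] | $k$-means; $k$-median in [7] | search tree, coupling, a sampling lemma |
| [12] | $k$-means | a constant-factor solution, coupling, a sampling lemma |
| Section 3 | $k$-means and $k$-median | Lemmas 3.2 and 3.3 |
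| Section 4 | general | halving, Lemma 4.1, the assumed sampling procedure |

Figure 1: Ingredients of linear-time approximation schemes.

### 1.2 Our results and techniques

We obtain $(1+\varepsilon)$-approximations with probability at least $1/2$ in the following times, where $\tilde O$ hides powers of $\log(2k/\varepsilon)$:

- $2^{\tilde O(k/\varepsilon)}nd$ for $k$-means and $k$-median (Corollary 3.4);
- $2^{(k/\varepsilon)^{O(1)}}nd$ for the general class of [18] (Theorem 4.5);
- $2^{\tilde O(k/\varepsilon^2)}nd$ for discrete $k$-means (Corollary 5.1).

No result from the clustering literature is used in the proofs.

For the three concrete problems, we draw a single sequence of seeds. The analysis attaches to each optimal cluster a *walker*, which steps toward any seed that is noticeably closer to the optimal center than to the walker. A walker can take only $\tilde O(1/\varepsilon)$ steps. So at some point the next seed is unlikely to cause a step, and we show that good centers are then available. We never need a uniform sample of a cluster, so the sampling lemmas and couplings disappear. There is also no recursion, grid or preliminary approximation, and one argument covers means and medians.

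For $k$-median the running time improves on the bound $2^{\tilde O(k/\varepsilon^2)}\mathrm{poly}(n,d)$ that Karthik and Minzer [17] report for earlier work. Their conditional lower bound of $2^{(k/\varepsilon)^{1-o(1)}}$ suggests that little more can be gained.

Several ideas in this argument have earlier sources. Making progress from a point that prefers the optimum to the current solution goes back to [6] and to Shyamalkumar and Varadarajan [20], who also use $\tilde O(1/\varepsilon)$ steps. Such points are found by adaptive sampling in [9, 1], and similar moves toward an input point appear in [5, 16]. Old centers stand in for nearby input points in [10, 7, 12]; of these, [12] is closest to our algorithm. The second case of Lemma 3.3 is in essence the argument of Aggarwal, Deshpande and Kannan [3], and the rounding in Section 5 is from [18]. Our contribution is the walker analysis, which lets a single count of steps replace the separate stages of the earlier proofs.

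For the general theorem, the algorithm is a rearrangement of that of [18], and the dispensability of Tightness is due to [2]. Here the simplification is in the analysis. We replace the charging scheme by the choice of one longest prefix of a sorted list, in the manner of Riesz's rising sun lemma. The rounds of halving then play no role in bounding the error.

Section 2 gives the definitions. Section 3 treats $k$-means and $k$-median, and Section 4 proves the general theorem. These two sections are independent. Section 5 derives discrete $k$-means from Section 3, and Section 6 concludes.

## 2 Clustering Problems

A clustering problem specifies a finite cost $f(q,x)\ge 0$, computable in time $O(d)$, for serving a point $q$ from a center $x$. For a set of points $Q$ and a set or list of centers $C$, put
$$f(q,C)=\min_{x\in C}f(q,x),\qquad f(Q,C)=\sum_{q\in Q}f(q,C),$$
with $f(q,\emptyset)=\infty$. Let $\mathtt{OPT}_k(P)$ be the minimum of $f(P,C)$ over $|C|\le k$. In the discrete version we also require $C\subseteq P$. The costs $\|q-x\|$ and $\|q-x\|^2$ give $k$-median and $k$-means. Points may be repeated, arithmetic has unit cost, and $0<\varepsilon\le1$.

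The following hypothesis is used only in Section 4.

> **Random Sampling Procedure.** For each $\alpha\in(0,1/2]$ there is a procedure that takes a set $X\subseteq P$ and a sequence of $\lambda$ points of $X$, and outputs at most $\beta$ feasible centers in time $O(\eta d|X|)$. If the sequence consists of independent uniform samples from a nonempty set $Y\subseteq X$, then with probability at least $\gamma$ some output $c$ satisfies $f(Y,c)\le(1+\alpha)\mathtt{OPT}_1(Y)$. Here $\gamma>0$ is a constant, $\lambda=(1/\alpha)^{O(1)}$, and $\beta,\eta\le2^{(1/\alpha)^{O(1)}}$.

**Remark 2.1.** This is the setting of [18, Theorem 4.7] with its working assumptions made explicit. Additivity of the cost is used there in Step 3(d) of Figure 6. The evaluation time and the bounds on $\lambda,\beta,\eta$ are used in the proof of Theorem 4.6.

We need the other two hypotheses of [18] only for the discrete case of Theorem 4.5. In them, a point is *served* by its nearest center in $C\cup O$, with ties resolved in favor of $C$.

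> **Closeness Property.** For each $q$, the cost $f(q,x)$ is a non-decreasing function of $\|q-x\|$.

> **Tightness Property.** There are constants $\delta,\tau>0$ such that the following holds for $2\le\ell\le k$ and $0<a<1$. Suppose that $P$ is *$(\ell,a)$-irreducible*, meaning $\mathtt{OPT}_{\ell-1}(P)\ge(1+\delta a)\mathtt{OPT}_\ell(P)$. Let $O$ be a nonempty proper subset of an optimal set of $\ell$ centers, and let $C$ be a list of $\ell-|O|$ centers with $f(P,C\cup O)\le(1+a/\ell)^{|C|}\mathtt{OPT}_\ell(P)$. Let $Y$ be a largest cluster served by a center of $O$. Then some set $G\subseteq P$ contains all points served by $O$ and at most $a^{-\tau}|Y|$ others, and every point of $G$ is farther from $C$ than every point of $P\setminus G$.

The set $G$ is the complement of the set $S$ of [18]. The last comparison is printed there as a weak inequality. We take it to be strict, which is what their Claim 4.5 needs and what their Lemmas 3.10 and 5.5 provide.

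## 3 Algorithm for $k$-means and $k$-median Clustering

In this section $f(q,x)=\|q-x\|^z$ with $z\in\{1,2\}$.

### 3.1 The Algorithm

Given $0<\alpha\le1/8$, set
$$m=\left\lceil\frac2\alpha\ln\frac4\alpha\right\rceil,\qquad N=\left\lceil\frac{2k(m+1)}{\alpha^z}\right\rceil .$$
To *move* a point $c$ toward $s$ is to replace it by $(1-\alpha)c+\alpha s$.

> **Algorithm Seed-and-Average**$(P,k,\alpha)$
>
> 1. Let the first *seed* $s_1$ be any point of $P$. For $t=1,\dots,N$, choose $s_{t+1}=p\in P$ with probability proportional to $f(p,\{s_1,\dots,s_t\})$. If all these costs vanish, let $s_{t+1}=s_1$.
> 2. Let $M$ be the set of points obtained by starting at a seed and making at most $m$ moves toward seeds, with repetitions allowed.
> 3. Return the cheapest $k$-tuple of points of $M$.

Figure 2: The algorithm for $k$-means and $k$-median.

### 3.2 Analysis and Proof of Correctness

**Theorem 3.1.** *Fix a partition of $P$ into at most $k$ nonempty clusters $P_j$, and a point $o_j\in\mathbb R^d$ for each cluster. With probability at least $1/2$, there are points $c_j\in M$ such that*
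$$\sum_j f(P_j,c_j)\le(1+48\alpha)^z\sum_j f(P_j,o_j).\tag{1}$$

*Proof.* Let $r_j=(f(P_j,o_j)/|P_j|)^{1/z}$. For the analysis only, give each cluster a *walker*, which is initially *waiting*. A point $x$ is *useful for $j$* in either of two situations.

- Walker $j$ is waiting and $\|x-o_j\|\le4r_j$. To *use* $x$ is then to start the walker at $x$.
- Walker $j$ has started, its position is $c_j$, and
$$g_j(x):=(1-\alpha)\|x-c_j\|-\|x-o_j\|-\alpha r_j>0.$$
To *use* $x$ is then to move the walker toward $x$.

After each seed is drawn, we *update* the walkers: as long as some seed drawn so far is useful for some $j$, we use it, making choices by any fixed rule. The first lemma shows that updates terminate and that started walkers stay in $M$.

**Lemma 3.2.** *Each walker makes at most $m$ moves in total.*

*Proof.* We drop the index $j$. A move from $c$ to $c'$ toward $s$ satisfies the identity
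$$\|c'-o\|^2=(1-\alpha)\|c-o\|^2+\alpha\Big(\|s-o\|^2-(1-\alpha)\|s-c\|^2\Big).$$
If $g(s)>0$, then $\|s-o\|<(1-\alpha)\|s-c\|$, so the last term is negative. Each move therefore multiplies $\|c-o\|^2$ by at most $1-\alpha$. After $m$ moves we have $\|c-o\|\le4re^{-\alpha m/2}\le\alpha r$. By the triangle inequality, $g\le0$ everywhere from then on. □

**Lemma 3.3.** *At the end of an update, let $S$ be the set of seeds drawn so far, and let $U$ be the set of input points that are useful for their own cluster. If $f(U,S)\le\alpha^zf(P,S)$, then (1) holds for some points $c_j\in M$.*

*Proof.* Let $c_j$ be the position of walker $j$ if it has started, and the point of $S$ nearest to $o_j$ otherwise. Define nonnegative numbers by
$$A_j^z=f(P_j,c_j),\quad B_j^z=f(P_j,o_j)=|P_j|r_j^z,\quad D_j^z=f(P_j,S),\quad W_j^z=f(P_j\cap U,S).$$
Each is the $\ell_z$-norm of a vector indexed by $P_j$, so the triangle inequality for this norm applies. We claim that
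$$(1-\alpha)A_j\le(1+\alpha)B_j+4W_j\qquad\text{and}\qquad D_j\le5B_j+4W_j.\tag{2}$$

*Suppose walker $j$ has started.* The function $g_j$ is $2$-Lipschitz, and it is at most $0$ on $S$ because the update has ended. Hence $g_j(p)\le2\,\mathrm{dist}(p,S)$ for all $p$. Also $g_j\le0$ on $P_j\setminus U$. So every $p\in P_j$ satisfies
$$(1-\alpha)\|p-c_j\|\le\|p-o_j\|+\alpha r_j+2\,\mathrm{dist}(p,S)\,\mathbf 1[p\in U].$$
Taking norms gives the first inequality of (2). The starting seed shows that $\mathrm{dist}(p,S)\le\|p-o_j\|+4r_j$, which gives the second.

*Suppose walker $j$ is waiting.* Then $R:=\|c_j-o_j\|>4r_j$. By Markov's inequality, at least half the points of $P_j$ lie within $2r_j$ of $o_j$. These points are useful, and they are at distance at least $R/2$ from $S$. Thus $W_j\ge|P_j|^{1/z}R/4$, and
$$D_j\le A_j\le B_j+|P_j|^{1/z}R\le B_j+4W_j.$$
This again gives (2).

Let $A,B,D,W$ be the $\ell_z$-norms of $(A_j),(B_j),(D_j),(W_j)$. Taking norms once more shows that (2) holds without subscripts. The hypothesis says that $W\le\alpha D$, so $W\le5\alpha B+W/2$, that is, $W\le10\alpha B$. Consequently
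$$A\le\frac{1+41\alpha}{1-\alpha}B\le(1+48\alpha)B,$$
which is (1). □

Let $q_t$ be the probability, given $s_1,\dots,s_t$, that $s_{t+1}$ is useful for some walker when it is drawn. Each such seed causes a start or a move. By Lemma 3.2,
$$\mathbb E\Big[\sum_{t=1}^Nq_t\Big]\le k(m+1).$$
If no points of $M$ satisfy (1), then Lemma 3.3 gives $q_t>\alpha^z$ for every $t$, so the sum exceeds $2k(m+1)$. By Markov's inequality, this has probability at most $1/2$. This proves Theorem 3.1. □

**Corollary 3.4.** *For $k$-means and $k$-median, a $(1+\varepsilon)$-approximation can be computed with probability at least $1/2$ in time $2^{O((k/\varepsilon)\log^2(2k/\varepsilon))}nd$.*

*Proof.* Apply Theorem 3.1 to an optimal solution, with $\alpha=\varepsilon/144$. The factor in (1) is at most $(1+\varepsilon/3)^2\le1+\varepsilon$.

Step 1 takes time $O(Nnd)$ if we maintain each point's distance to the seeds. A sequence of fewer than $m$ moves can be padded by initial moves toward its starting seed, so $|M|\le(N+1)^{m+1}$. Steps 2 and 3 therefore take time $O((N+1)^{k(m+1)}(m+kn)d)$. □

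## 4 A General Algorithm for Clustering

### 4.1 Outline

Now let $f$ be any cost with a Random Sampling Procedure. Suppose that some centers $C$ have been chosen, and order the remaining points from most to least expensive. We show that the points which prefer a missing center are dense in some prefix, and that everything after this prefix can be left to $C$ at small loss. The algorithm guesses the length of the prefix within a factor of two, samples a new center from it, and recurses on it.

### 4.2 The Algorithm

The procedure takes a nonempty set $Q\subseteq P$ and a list $C$ of at most $k$ centers.

> **Algorithm Search**$(Q,C)$
>
> 1. Record the pair $(C,f(Q,C))$. If $|C|=k$, return it.
> 2. Regard $Q$ as ordered by non-increasing $f(q,C)$, with ties broken by index. Let $X_0=Q$, and let $X_{i+1}$ consist of the first $\lfloor|X_i|/2\rfloor$ points of $X_i$.
> 3. For each nonempty $X_i$, run the Random Sampling Procedure on $X_i$ and $\lambda$ independent uniform samples from it. For each output $c$, compute $(C^*,v)=\mathbf{Search}(X_i,C\cup\{c\})$ and record $(C^*,\,v+f(Q\setminus X_i,C))$.
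> 4. Return a recorded pair whose second entry, its *value*, is smallest.

Figure 3: The general algorithm. Here $C\cup\{c\}$ denotes the list $C$ with $c$ appended.

By induction, a returned list extends $C$, has at most $k$ centers, and costs at most the returned value on $Q$. It therefore suffices to bound the value.

### 4.3 Analysis and Proof of Correctness

Put $\rho=1/(1-\alpha)\ge1+\alpha$. Given a set $O$ of further centers, call a point $q$ *free* if $f(q,O)<f(q,C)$.

**Lemma 4.1.** *Let $O\neq\emptyset$, and let $H$ be the longest prefix of $Q$, possibly empty, that contains at least $\alpha|H|$ free points. Then*
$$f(Q\setminus H,C)\le\rho\,f(Q\setminus H,C\cup O).\tag{3}$$

*Proof.* If $C$ is empty, then $H=Q$ and both sides vanish. Otherwise let $T=Q\setminus H$, and let $F$ be the set of free points in $T$. Every prefix $T'$ of $T$ satisfies $|F\cap T'|\le\alpha|T'|$, or else we could extend $H$ by $T'$. Apply this to $T'=\{q\in T:f(q,C)>t\}$ and integrate over $t>0$. We get $f(F,C)\le\alpha f(T,C)$. Hence $f(T,C\cup O)\ge f(T\setminus F,C)\ge(1-\alpha)f(T,C)$. □

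For $0<\theta\le 1$, write $\pi_\theta=\gamma(\theta/2)^\lambda$.

**Lemma 4.2.** *Let $H$ be a nonempty prefix of $Q$, and let $Y\subseteq H$ with $|Y|\ge\theta|H|$. If $|C|<k$, then with probability at least $\pi_\theta$, Step 3 makes a call $\mathbf{Search}(X,C\cup\{c\})$ with $X\supseteq H$ and $f(Y,c)\le(1+\alpha)\mathtt{OPT}_1(Y)$.*

*Proof.* Let $X$ be the smallest $X_i$ containing $H$. Then $|X|\le2|H|$, so all samples from $X$ fall in $Y$ with probability at least $(\theta/2)^\lambda$. Conditioned on this event, they are independent and uniform in $Y$. □

**Theorem 4.3.** *Suppose that the centers are unrestricted, and let $\theta=\alpha/k$. For every $O$ with $1\le|C|+|O|\le k$, the value returned by $\mathbf{Search}(Q,C)$ is at most $\rho^{|O|}f(Q,C\cup O)$ with probability at least $\pi_\theta^{|O|}$.*

*Proof.* We use induction on $|O|$. If $O$ is empty, or if the prefix $H$ of Lemma 4.1 is empty, the pair recorded in Step 1 suffices.

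Otherwise assign each free point of $H$ to a cheapest center of $O$. Some $o\in O$ receives a set $Y$ of at least $\theta|H|$ points. Suppose that the call in Lemma 4.2 is made, and put $K=C\cup\{c\}\cup(O\setminus\{o\})$. Since $\mathtt{OPT}_1(Y)\le f(Y,o)$, reassigning $Y$ from $o$ to $c$ gives
$$f(H,K)\le(1+\alpha)f(H,C\cup O).\tag{4}$$
By induction, with conditional probability at least $\pi_\theta^{|O|-1}$ the call returns a value of at most $\rho^{|O|-1}f(X,K)$. As $H\subseteq X$ and $C\subseteq K$, the value then recorded is at most
$$f(Q\setminus X,C)+\rho^{|O|-1}f(X,K)\le\rho^{|O|-1}\big(f(Q\setminus H,C)+f(H,K)\big).$$
By (3) and (4), this is at most $\rho^{|O|}f(Q,C\cup O)$. □

**Lemma 4.4.** *$\mathbf{Search}(Q,C)$ takes time at most $L(2\beta+1)^{k-|C|}d|Q|$, where $L=O(k\beta+\lambda+\eta)$.*

*Proof.* We have $\sum_i|X_i|\le2|Q|$. The sets $X_i$ are found by linear-time selection, without sorting, and the costs $f(Q\setminus X_i,C)$ are running sums. So the work outside the recursive calls is at most $Ld|Q|$. The recursive calls have total input size at most $2\beta|Q|$. The bound follows by induction on $k-|C|$. □

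We now obtain the main theorem of [18].

**Theorem 4.5.** *Suppose that a clustering problem has a Random Sampling Procedure and satisfies Closeness and Tightness. Then a $(1+\varepsilon)$-approximation can be computed with probability at least $1/2$ in time $2^{(k/\varepsilon)^{O(1)}}nd$. If the centers are unrestricted, the Random Sampling Procedure alone suffices.*

*Proof.* For unrestricted centers, take $\alpha=\varepsilon/(2k)$, so that $\rho^k\le1+\varepsilon$. Run $\mathbf{Search}(P,\emptyset)$ independently $\lceil\pi_\theta^{-k}\rceil=2^{(k/\varepsilon)^{O(1)}}$ times, and keep the pair of least value. Theorem 4.3, with $O$ optimal, gives success probability at least $1-1/e$. Lemma 4.4 gives the running time.

In the discrete case, the inequality $\mathtt{OPT}_1(Y)\le f(Y,o)$ behind (4) is guaranteed only when $o\in Y$. As in [18], Tightness ensures this by keeping clusters whole. Order the points in Step 2 by non-increasing distance from $C$, and set
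$$\alpha=\frac{\varepsilon}{2(2+\delta)k^2},\qquad a=k\alpha,\qquad\theta=\frac1{k+a^{-\tau}}.$$
Let $\ell\le k$ be largest such that $P$ is $(\ell,a)$-irreducible, or let $\ell=1$ if there is no such index. Then $\mathtt{OPT}_\ell(P)\le(1+\delta a)^k\mathtt{OPT}_k(P)$. We run the induction of Theorem 4.3 over the triples $(Q,C,O)$ such that:

- $O$ is part of a fixed optimal set of $\ell$ centers, and $|C|+|O|=\ell$;
- $f(P,C\cup O)\le(1+\alpha)^{|C|}\mathtt{OPT}_\ell(P)$;
- $Q$ contains every point of $P$ served by $O$.

By Closeness, each point is served by a cheapest center. If $O$ serves no point, Step 1 suffices. Otherwise let $Y$ be a largest cluster served by a center $o\in O$. Take $G$ from Tightness, or $G=P$ if $C$ is empty, and put $H=G\cap Q$.

Then $H$ is a prefix of $Q$ containing $Y$, and $|Y|\ge\theta|H|$. Inequality (3) holds because $C$ serves $Q\setminus H$. Since $Y$ is nonempty, $o\notin C$, so the input point $o$ serves itself. Thus $o\in Y$, and (4) holds, also with $P$ in place of $H$. A point served by $O\setminus\{o\}$ after the exchange was served by $O$ before it, and so lies in $H\subseteq X$. The triple $(X,C\cup\{c\},O\setminus\{o\})$ therefore satisfies all three conditions, and the induction goes through.

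The approximation factor is at most $\rho^k(1+\delta a)^k\le e^{(2+\delta)k^2\alpha}\le1+\varepsilon$. The repetition and the time bound are as before. □

## 5 Discrete $k$-means Clustering

For this problem we run Seed-and-Average with $z=2$, and replace each point of $M$ by its nearest input point before Step 3. This adds time $O(|M|nd)$.

**Corollary 5.1.** *For discrete $k$-means, a $(1+\varepsilon)$-approximation can be computed with probability at least $1/2$ in time $2^{O((k/\varepsilon^2)\log^2(2k/\varepsilon))}nd$.*

*Proof.* Take $\alpha=(\varepsilon/72)^2$. The running time follows as in Corollary 3.4.

Let an optimal discrete solution have nonempty clusters $P_j$ and centers $x_j\in P$. Let $o_j$ be the centroid of $P_j$, and put $B^2=\sum_jf(P_j,o_j)$. Expanding the square gives, for every $x$,
$$f(P_j,x)=f(P_j,o_j)+|P_j|\,\|x-o_j\|^2.\tag{5}$$
In particular $B^2\le\mathtt{OPT}_k(P)$. By Theorem 3.1 and (5), with probability at least $1/2$ there are $c_j\in M$ such that
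$$\sum_j|P_j|\,\|c_j-o_j\|^2\le\big((1+48\alpha)^2-1\big)B^2\le144\alpha B^2=(\varepsilon B/6)^2.$$
Let $y_j$ be the input point nearest to $c_j$. Since $\|y_j-c_j\|\le\|x_j-c_j\|$, we have $\|y_j-o_j\|\le\|x_j-o_j\|+2\|c_j-o_j\|$. The triangle inequality for the $\ell_2$-norm now gives
$$\Big(B^2+\sum_j|P_j|\,\|y_j-o_j\|^2\Big)^{1/2}\le\Big(B^2+\sum_j|P_j|\,\|x_j-o_j\|^2\Big)^{1/2}+\frac{\varepsilon B}3.$$
By (5), it follows that $\sum_jf(P_j,y_j)\le(1+\varepsilon/3)^2\,\mathtt{OPT}_k(P)\le(1+\varepsilon)\mathtt{OPT}_k(P)$. □

## 6 Conclusions

The linear-time schemes for $k$-means, $k$-median and discrete $k$-means all follow from Theorem 3.1, and the general theorem follows from an induction on the number of missing centers.

The proof of Theorem 3.1 works unchanged for every fixed $z\ge1$. It also covers positive integer weights: the algorithm multiplies sampling probabilities and costs by the weights, and the analysis treats a weighted point as coincident copies. Corollaries 3.4 and 5.1 thus hold for weighted inputs, with running times independent of the total weight.

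Theorem 3.1 produces a list of solutions whose length does not depend on $n$, whereas the general algorithm examines a number of solutions that grows with $n$. We do not know whether a Random Sampling Procedure always yields, in linear time, a list of the first kind without evaluating a longer one.
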